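# Trading samples for queries in entropy approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many samples and evaluation queries are needed to approximate the entropy of a distribution on $n$ elements within a factor $\gamma>1$. We settle the two cases that Batu, Dasgupta, Kumar and Rubinfeld left open in their table of results, and we determine how the two oracles substitute for each other.

With an evaluation oracle alone, and a promise that the entropy is at least $h<(\ln n)/\gamma^2$ nats, the query complexity is $\Theta(ne^{-(\gamma^2-1)h/u})$. Here $u$ is the largest single probability that the promise allows, and the implied constants are absolute.

With both oracles and fixed $\gamma$, we find the trade-off between samples and queries for every $h$, up to constant factors in each resource and one additional query. With no promise, $s\ge1$ samples leave a query complexity of $\Theta(1+n/s^{\gamma^2-1})$, and the optimal total number of oracle calls is $\Theta(n^{1/\gamma^2})$.

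Lastly, for fixed $\gamma$, a fixed number $q$ of queries, and $\Omega(1)\le h\le o(\ln n)$, we identify the exact exponent of the sample complexity as the value of an estimation problem on $q$ coin tosses. A single query lowers the exponent from $1/\gamma^2$ to $2/(3\gamma^2-1)$, and no further.

## 1 Introduction

Samples and evaluation queries reveal different parts of a distribution $\mathbf p$. Samples find the elements of large probability, but say little about how small the other probabilities are. Queries for $p_i$ at random positions describe the elements that are numerous, but miss mass that sits on a small set. The entropy depends on both parts.

Batu, Dasgupta, Kumar and Rubinfeld [2] studied multiplicative approximation of the entropy under each kind of access, and under both together. Their summary of results [2, Table 1] has two question marks. The first is for the evaluation oracle with a promise $H(\mathbf p)\ge h$, where they prove a lower bound of $\Omega(n2^{-\gamma^2}e^{-\gamma^2h})$, with $h$ in nats. The second is for the combined oracle with no promise, where they prove a lower bound of $\Omega(n^{(1-o(1))/\gamma^2})$. Neither entry has a sublinear algorithm.

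Their results raise a further question. For entropy above a suitable constant, samples alone cost about $n^{1/\gamma^2}$, whereas polylogarithmically many samples suffice if each one is also queried. How many samples are needed if only one query, or ten, can be afforded?

### 1.1 Our results

Throughout, $g=\gamma^2-1$, logarithms are natural, and algorithms must succeed with probability $3/4$.

(1) THE EVALUATION ORACLE MODEL. For $h<(\ln n)/\gamma^2$, the query complexity lies between $\frac1{14}$ and $820$ times $ne^{-gh/u}$, where $u$ is the largest probability of an element in a distribution of entropy at least $h$ (Theorem 1). For $h=\beta\ln n$, with $\gamma$ and $0<\beta<1/\gamma^2$ fixed, this is
$$\Theta\big(n^{(1-\gamma^2\beta)/(1-\beta)}\big).$$
The earlier lower bound was $\Omega(n^{1-\gamma^2\beta})$. At $\gamma=1.1$ and $\beta=0.8$, for example, the exponent rises from $0.032$ to $0.16$. The algorithm is nonadaptive, and the lower bound allows adaptivity.

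(2) THE COMBINED ORACLE MODEL. Fix $\gamma$, and for $s\ge1$ let
$$\Phi(s)=1+n\exp\big(-g\max\{\ln s,\ sh\}\big)+\frac{\ln n}{h+\ln (2s)}.\tag{1}$$
There is a constant $C$ such that $Cs$ samples and $C\Phi(s)$ queries suffice, while $s$ samples require at least $\Phi(Cs)/C-1$ queries (Theorem 5). Taking $h=0$ resolves the second question mark.

(3) A CONSTANT NUMBER OF QUERIES. Fix $\gamma$ and $q$, and let $\Omega(1)\le h\le o(\ln n)$. With $q$ queries the sample complexity is $n^{\alpha_q+o(1)}$, where $\alpha_q$ is defined by a problem about $q$ coin tosses that does not involve $n$ (Theorem 13). We have
$$\alpha_0=\frac1{\gamma^2},\qquad \alpha_1=\frac2{3\gamma^2-1},\qquad \alpha_q=\Theta(1/q).$$
For a 2-approximation, one query takes the exponent from $1/4$ to $2/11$. These values are for success probability $3/4$. We do not give a closed form for $q\ge2$.

| Setting | Resource | Earlier bounds | This paper |
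|---|---|---|---|
| Evaluation oracle, $h<(\ln n)/\gamma^2$ | queries | $\Omega(n2^{-\gamma^2}e^{-\gamma^2h})$, $O(n)$ | $\Theta(ne^{-gh/u})$, Thm. 1 |
| Combined, no promise | all calls | $\Omega(n^{(1-o(1))/\gamma^2})$, $O(n)$ | $\Theta(n^{1/\gamma^2})$, Cor. 6 |
| Combined, no promise, $s\ge1$ samples | queries | – | $\Theta(1+n/s^g)$, Cor. 6 |
| Combined, $q$ fixed, $\Omega(1)\le h\le o(\ln n)$ | samples | exponent $1/\gamma^2$ at $q=0$ | exponent $\alpha_q$, Thm. 13 |

Table 1: The cost of a $\gamma$-approximation. In the last three rows $\gamma$ is fixed.

### 1.2 Related work

For samples alone, Valiant [9] showed that the exponent $1/\gamma^2$ of [2] is optimal. This is the case $q=0$ of our third result. Our lower bound there uses moment matching, following [9] and Raskhodnikova, Ron, Shpilka and Smith [8]. The added difficulty is that an algorithm may query the very elements that collide.

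For the combined oracle, Guha, McGregor and Venkatasubramanian [6] obtained a $(1+\epsilon)$-approximation with $O(\log n/(\epsilon^2h))$ calls by truncating $\ln(1/p_i)$. We use the same truncation. Canonne and Rubinfeld [4] and Caferov, Kaya, O'Donnell and Say [3] studied additive error in this model, and Onak and Sun [7] studied samples that arrive with their probabilities. Golia, Juba and Meel [5] removed the entropy promise by using a stronger, conditional oracle. We borrow their step of setting aside an element of probability above $1/2$. To our knowledge, none of these works determines the trade-off when samples and queries have separate budgets.

Estimating large probabilities by empirical frequencies comes from [2]. Our Lemma 10 adapts the hidden-mass examples of [2, Theorems 17 and 18].

### 1.3 Organization

Section 2 fixes notation. Section 3 treats the evaluation oracle, and Section 4 the combined oracle. Section 5 finds the exponents for a constant number of queries.

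## 2 Preliminaries

Let $n\ge2$ and let $\mathbf p$ be a distribution on $[n]$. For $B\subseteq[n]$, put $H_B(\mathbf p)=\sum_{i\in B}p_i\ln(1/p_i)$, and let $H=H(\mathbf p)=H_{[n]}(\mathbf p)$. We write $H_{\rm bin}(\delta)$ for the entropy of $\langle\delta,1-\delta\rangle$. The class $\mathcal D_h$ consists of the distributions with $H\ge h$.

A *sample* is an independent draw from $\mathbf p$. A *query* at $i$ returns $p_i$. An *$(s,q)$-algorithm for $\mathcal D_h$* uses at most $s$ samples and $q$ queries, possibly adaptively. On every $\mathbf p\in\mathcal D_h$ its output lies in $[H/\gamma,\gamma H]$ with probability at least $3/4$. We count only oracle calls.

Suppose two random inputs from $\mathcal D_h$ have fixed entropies $H_0$ and $H_1>\gamma^2H_0$. Their ranges of correct outputs are disjoint. Hence the two output distributions have total variation distance at least $1/2$, and under any coupling the outputs differ with probability at least $1/2$.

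We use two facts about Poisson distributions. The first is elementary, and the second follows from Barbour and Hall [1]:
$$d_{TV}(\mathrm{Poi}(x),\mathrm{Poi}(y))\le|x-y|,\qquad d_{TV}(\mathrm{Bin}(N,\pi),\mathrm{Poi}(N\pi))\le\pi.\tag{2}$$

## 3 The evaluation oracle model

If $h\ge(\ln n)/\gamma^2$, the output $(\ln n)/\gamma$ is always correct. For smaller $h$, let $u\in(1/n,1]$ be the solution of
$$u\ln\frac1u+(1-u)\ln\frac{n-1}{1-u}=h.$$
The left side decreases from $\ln n$ to $0$ on $[1/n,1]$. It is Fano's bound on the entropy of a distribution with largest probability $u$. So every $\mathbf p\in\mathcal D_h$ has $\max_ip_i\le u$.

**Theorem 1** *Let $n\ge2$, $\gamma>1$ and $0\le h<(\ln n)/\gamma^2$, and put $k=e^{gh/u}$. The least $q$ for which there is a $(0,q)$-algorithm for $\mathcal D_h$ satisfies*
$$\frac{n}{14k}\le q\le\frac{820\,n}{k}.$$

For $h=\beta\ln n$ we have $u=1-\beta+O(1/\ln n)$, which gives the exponent stated in Section 1.1.

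Both directions use the following inequality, valid because $n(1-u)\le n-1$:
$$gh<\ln n-h=u\ln(un)+(1-u)\ln\frac{n(1-u)}{n-1}\le u\ln(un).\tag{3}$$
In particular, $1\le k<un$.

### 3.1 Upper bound

We estimate the deficit $D=\ln n-H$ from random positions. Large probabilities would make the variance too high, so we replace their contribution by a linear function of $p_i$. The sum of a linear function over all positions is known without any query.

If $k<e^4$, the algorithm can afford to read all of $\mathbf p$. Otherwise set
$$t=e^4u/k\le u,\qquad T=nt,\qquad \lambda=\ln T>4.$$
Let $\psi(y)=y\ln y-y+1$, so that $D=\frac1n\sum_i\psi(np_i)$. Let $\psi_T$ equal $\psi$ on $[0,T]$ and equal the tangent line $\lambda y-T+1$ beyond $T$. Define
$$f(y)=\lambda(y-1)-\psi_T(y),\qquad G=\frac1n\sum_i\psi_T(np_i)=-\frac1n\sum_if(np_i).$$
Since $0\le\psi_T\le\psi$, we have $0\le G\le D$.

#### 3.1.1 Bounding the bias

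**Lemma 2** *If $\mathbf p\in\mathcal D_h$, then $D-G\le u\ln(u/t)$.*

*Proof.* Let $B=\{i:p_i>t\}$, and let $w$ be its mass. Then
$$D-G=\sum_{i\in B}\Big(p_i\ln\frac{p_i}t-p_i+t\Big)\le\sum_{i\in B}p_i\ln\frac{p_i}t.$$
If $w\le u$, the claim follows from $p_i\le u$ and $t\le u$.

If $w>u$, at most $n-1$ elements lie outside $B$, so $H_B(\mathbf p)\ge h-(1-w)\ln\frac{n-1}{1-w}$. The last sum is therefore at most $R(w)$, where
$$R(x)=x\ln\frac1t+(1-x)\ln\frac{n-1}{1-x}-h.$$
The definition of $u$ gives $R(u)=u\ln(u/t)$. For $u\le x<1$,
$$R'(x)=\ln\frac{e(1-x)}{(n-1)t}\le\ln\frac eT<0.$$
Hence $R(w)\le R(u)$. ∎

#### 3.1.2 Bounding the variance

**Lemma 3** *For all $y\ge0$, $f(y)^2\le15\,(T/\lambda)\,\psi_T(y)$.*

*Proof.* Beyond $T$, the function $f$ is constant and $\psi_T$ increases, so we may assume $y\le T$. We use the bound $(1+x)^3e^{-x}\le27/e^2$ for $x\ge0$.

For $y\le1$ we have $(1-y)^2/2\le\psi(y)\le1-y$. Thus $|f(y)|\le(\lambda+1)(1-y)$, and
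$$f(y)^2\le2(\lambda+1)^2\psi(y)\le(54/e^2)(T/\lambda)\psi(y).$$

For $1<y\le T$, put $v=\ln y$ and $x=\lambda-v$. We have $f(y)=\int_1^y\ln(T/z)\,dz\ge0$. Since $\psi(y)\ge(y-1)(v-1)$, we also have $f(y)\le(y-1)(1+x)$. Concavity of the logarithm gives $\psi(y)=\int_1^y\ln z\,dz\ge(y-1)v/2$. Finally, $(y-1)/v\le y\min\{1,1/v\}\le2y/(1+v)$ and $\lambda\le(1+v)(1+x)$. Together these give
$$\frac{f(y)^2}{\psi(y)}\le\frac{4y(1+x)^2}{1+v}\le\frac{4T}{\lambda}(1+x)^3e^{-x}\le\frac{108}{e^2}\cdot\frac T\lambda<\frac{15T}\lambda.\qquad∎$$

#### 3.1.3 Combining the estimates

**Algorithm EstimateDeficit**

1. Query $q=\lceil15T/u\rceil$ independent uniform positions $i_1,\dots,i_q$.
2. Let $\hat G=-\frac1q\sum_jf(np_{i_j})$ and $G'=(\hat G-u)/(1+1/\lambda)$.
3. Output $(\ln n-G')/\gamma$.

*Proof (of the upper bound in Theorem 1).* The number of queries is $\lceil15e^4n/k\rceil\le820n/k$. The estimate $\hat G$ has mean $G$, and by Lemma 3 its variance is at most $uG/\lambda$. By Chebyshev's inequality, with probability at least $3/4$,
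$$|\hat G-G|\le2\sqrt{uG/\lambda}\le u+G/\lambda.$$
In that event $(1-2/\lambda)G-2u\le G'\le G$. By (3), $D\le u\ln(un)=u\ln(u/t)+u\lambda$. With Lemma 2 we obtain
$$0\le D-G'\le\Big(1-\frac2\lambda\Big)(D-G)+\frac{2D}\lambda+2u\le u\ln\frac ut+4u=gh.$$
So $\ln n-G'=H+(D-G')$ lies in $[H,\gamma^2H]$. ∎

### 3.2 Lower bound

The examples in [2] give probability zero to almost every element. We instead meet the entropy promise with a flat background common to both inputs. This lets the two inputs differ on fewer positions.

**Lemma 4** *There are $\mathbf p,\mathbf p'\in\mathcal D_h$, an integer $r\le7k$ and a number $b$ such that $H(\mathbf p')>\gamma^2H(\mathbf p)$ and $p_i=p_i'=b$ for all $i>r$.*

*Proof.* Let $r_0=\lfloor2ek\rfloor+1\le7k$.

Suppose $r_0\le un$. Take $r=r_0$, $b=(1-u)/(n-1)\le1/n$, and $\mathbf p=\langle u,b,\dots,b\rangle$, which has entropy $h$. Its first $r$ entries have mass $w=u+(r-1)b\le2u$. Obtain $\mathbf p'$ by replacing each of them by $w/r$. Using $x\ln(x/y)\ge x-y$,
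$$H(\mathbf p')-h=u\ln\frac{ur}w+(r-1)b\ln\frac{br}w\ge u\ln\frac r2+(r-1)\Big(b-\frac wr\Big).$$
The last term equals $w/r-u$. Hence $H(\mathbf p')-h\ge u\ln(r/2e)>u\ln k=gh$.

Suppose $r_0>un$. Take $r=\lceil un\rceil\le r_0$ and $b=1/n$, and let $\mathbf p'$ be uniform, so that $H(\mathbf p')>\gamma^2h$. Moving all the mass of its first $r$ entries onto one of them gives entropy $\ln n-(r/n)\ln r$, which is at most $h$ by (3). By continuity, a partial move gives a distribution $\mathbf p$ of entropy exactly $h$. ∎

*Proof (of the lower bound in Theorem 1).* Relabel $\mathbf p$ and $\mathbf p'$ by the same uniform permutation. Fix the algorithm's coins, and consider the positions it queries when every answer is $b$. They meet the image of $[r]$ with probability at most $qr/n$. If they do not, the two runs are identical. Thus $qr/n\ge1/2$, and $q\ge n/(14k)$. ∎

## 4 The combined oracle model

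From now on $\gamma$ is fixed, and implied constants may depend on it. Recall $\Phi$ from (1).

**Theorem 5** *For every $\gamma>1$ there is an integer $C$ such that the following hold for all $n\ge2$, $0\le h\le\ln n$ and integers $s\ge1$.*

*(a) There is a $(Cs,C\Phi(s))$-algorithm for $\mathcal D_h$.*

*(b) Every $(s,q)$-algorithm for $\mathcal D_h$ has $q+1\ge\Phi(Cs)/C$.*

**Corollary 6** *Fix $\gamma>1$. With no promise and $s\ge1$ samples, the optimal number of queries is $\Theta(1+n/s^g)$. For $0\le h<(\ln n)/\gamma^2$, the optimal total number of calls for $\mathcal D_h$ is $\Theta(\min\{n^{1/\gamma^2},(\ln n)/h\})$, where the second term is infinite if $h=0$.*

*Proof.* Let $h=0$. The last term of (1) is $O(1+n/s^g)$, as one sees by comparing $s^g$ with $\sqrt n$. For the upper bound, apply (a) with $\lfloor s/C\rfloor$, or read all of $\mathbf p$ if $s<C$. The lower bound follows from (b) and the fact that no algorithm for $\mathcal D_0$ uses samples alone [2, Theorem 6].

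For the total, the upper bound is (a) with $s=\lceil n^{1/\gamma^2}\rceil$ or $s=\lceil(\ln n)/(gh)\rceil$. Conversely, suppose $N$ calls suffice. Then $N\ge1$, and (b) gives
$$2CN\ge n\min\{(CN)^{-g},e^{-gCNh}\}.$$
So either $N=\Omega(n^{1/\gamma^2})$, or $gCNh\ge\ln(n/(2CN))\ge(1-\gamma^{-2})\ln n$. ∎

### 4.1 Upper bound

Write $Y(i)=\ln(1/p_i)$ and $Y_K=\min\{Y,K\}$. For $K\ge0$,
$$H=\sum_ip_iY_K(i)+E_K,\qquad\text{where } E_K=\sum_ip_i\max\{Y(i)-K,0\}.$$
We estimate $E_K$ by queries at random positions, and the first sum by a sample average. Only those samples whose probabilities cannot be read from their frequencies are candidates for a query.

#### 4.1.1 Small and large probabilities

**Lemma 7** *We have $E_K\le ne^{-K}$. Moreover, $q$ uniform queries give an unbiased estimate of $E_K$ with variance at most $ne^{-K}/q$.*

*Proof.* Let $t=e^{-K}$. For $x\le t$, both $x\ln(t/x)$ and $x\ln^2(t/x)$ are at most $t$. The first bound gives $E_K\le nt$. For uniform $i$, the variable $np_i\max\{\ln(t/p_i),0\}$ has mean $E_K$. By the second bound, its second moment is at most $n\sum_ip_it=nt$. ∎

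Given samples $X_1,\dots,X_m$, let $N_j$ be the number of samples equal to $X_j$. Call the index $j$ *frequent* if $N_j\ge\ln^2m$, and *rare* otherwise.

**Lemma 8** *There is a function $\xi(m)\to0$ such that, for every $\mathbf p$, both of the following hold with probability at least $1-\xi(m)$:*

1. *every frequent $j$ has $|Y(X_j)-\ln(m/N_j)|\le\xi(m)$;*
2. *every rare $j$ has $Y(X_j)\ge(1-\xi(m))\ln m$.*

*Proof.* Put $\mu_j=mp_{X_j}$. Given $X_j$, the variable $N_j-1$ has distribution $\mathrm{Bin}(m-1,p_{X_j})$. By Bernstein's inequality and a union bound, with probability $1-O(1/m)$ every $j$ satisfies
$$|N_j-\mu_j|=O\big(\sqrt{\mu_j\ln m}+\ln m\big).$$
This implies $\mu_j\le2N_j+O(\ln m)$. A rare $j$ therefore has $\mu_j=O(\ln^2m)$. A frequent $j$ has $\mu_j=O(N_j)$, and so $|\mu_j/N_j-1|=O(1/\sqrt{\ln m})$. ∎

**Lemma 9** *Fix $A>0$ and $0<\epsilon<1$. For all reals $b\ge1/2$ and $m\ge1$, there is an algorithm using $O(m)$ samples and*
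$$O\Big(1+ne^{-Amb}+\frac{\ln n}{b+\ln m}\Big)$$
*queries that, for every $\mathbf p$, estimates $H$ within $\epsilon(H+b)$ with probability at least $0.9$. The constants depend only on $A$ and $\epsilon$.*

*Proof.* Let $K=\min\{Amb,\ln n\}$. We incur four errors. Each is at most $\epsilon(H+b)/4$ except with probability $0.01$.

First, estimate $E_K$ within $\epsilon/8$ by Lemma 7. This takes $O(1+ne^{-Amb})$ queries.

Second, draw $M=\lceil C_1m\rceil$ samples, where $C_1$ is a large constant, and consider $\bar Y=\frac1M\sum_jY_K(X_j)$. Its mean is $H-E_K$, and its variance is at most $KH/M\le AbH/C_1$. Chebyshev's inequality bounds its error as required. When it does, $\bar Y\le2(H+b)$. It remains to approximate $\bar Y$.

Third, for frequent $j$ replace $Y_K(X_j)$ by $\min\{K,\ln(M/N_j)\}$. In the event of Lemma 8, and for large $C_1$, this changes the average by at most $\epsilon/8$. In the same event every rare $j$ has $Y_K(X_j)\ge\min\{K,\frac12\ln M\}$.

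Fourth, condition on samples for which the last two steps succeed. Let $w$ be the fraction of rare indices. If $w>0$, let $\mu$ be the average of $Y_K(X_j)$ over them. Their contribution is $w\mu\le2(H+b)$. Estimate it by querying $q'$ rare samples, chosen independently and uniformly. The variance is at most
$$\frac{w^2K\mu}{q'}\le\frac{4(H+b)^2}{q'}\min\Big\{\frac Kb,\frac K\mu\Big\}=\frac{(H+b)^2}{q'}\cdot O\Big(1+\frac K{b+\ln m}\Big).$$
So $q'=O(1+\ln n/(b+\ln m))$ suffices. ∎

#### 4.1.2 Combining the estimates

*Proof (of Theorem 5(a)).* Draw seven samples and query them. If some element has probability above $1/2$, this finds it with probability at least $0.99$.

Suppose such an element is found, with probability $1-\delta$. If $\delta=0$, output $0$. Otherwise let $\tilde{\mathbf p}$ be $\mathbf p$ conditioned on avoiding this element, and put $\kappa=H_{\rm bin}(\delta)/\delta$ and $b=\max\{\kappa,h/\delta\}$.

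If no such element is found, put $\tilde{\mathbf p}=\mathbf p$, $\delta=1$, $\kappa=0$ and $b=\max\{\ln2,h\}$. Note that $H\ge\ln2$ when no probability exceeds $1/2$.

Unless the search failed, we have $H=\delta H^*$, where
$$H^*:=\kappa+H(\tilde{\mathbf p})\ \ge\ b\ \ge\ \max\{\ln2,\ \ln(1/\delta),\ h/\delta\}.$$
It suffices to approximate $H^*$. A query to $\tilde{\mathbf p}$ costs one query to $\mathbf p$.

*Case $s\delta\ge1$.* Apply Lemma 9 to $\tilde{\mathbf p}$ with $m=s\delta$, $A=2g$ and $\epsilon=(1-1/\gamma)/2$. The error is at most $2\epsilon H^*$, which gives a $\gamma$-approximation. We have $mb\ge sh$ and
$$\ln s=\ln m+\ln(1/\delta)\le m-1+b\le2mb.$$
Also $b+\ln m\ge\max\{\ln2,\ln s,h\}$. So the number of queries is $O(\Phi(s))$. Rejection sampling produces the $O(m)$ samples of $\tilde{\mathbf p}$ from an expected $O(s)$ samples of $\mathbf p$. We stop at $100$ times this expectation. The total failure probability is at most $0.12$.

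*Case $s\delta<1$.* Now $b\ge\max\{\ln s,sh\}$, so we may spend $O(1+ne^{-gb})$ queries. If $gb<2$, read all of $\mathbf p$. Otherwise let $K=gb-2$, and use Lemma 7 on $\tilde{\mathbf p}$ to obtain $\hat E$ with $|\hat E-E_K|\le1$ with probability $0.99$. Put $L=\max\{b,\kappa+\hat E-1\}$. Since $E_K\le H(\tilde{\mathbf p})\le E_K+K$,
$$L\le H^*\le L+K+2=L+gb\le\gamma^2L.$$
Output $\gamma\delta L$. ∎

### 4.2 Lower bounds

If $n$ is bounded, or if $h>(\ln n)/10$ and $C\ge10/g$, then $\Phi(Cs)=O(1)$ and Theorem 5(b) is immediate. So assume that $n$ is large and $h\le(\ln n)/10$. Part (b) then follows from the next two lemmas, which concern any $(s,q)$-algorithm for $\mathcal D_h$ with $s\ge1$.

The first lemma hides mass from the samples.

**Lemma 10** $q+1=\Omega\big(n\exp(-g\max\{\ln s,4sh\})\big)$.

*Proof.* Let $\delta=1/(4s)$, $h'=\max\{h,H_{\rm bin}(\delta)\}$ and $r=\lfloor e^{gh'/\delta}\rfloor+1$. Since $H_{\rm bin}(\delta)/\delta\le\ln(4es)$, it suffices to prove $q+1=\Omega(n/r)$. We may assume $r\le\lfloor n/2\rfloor$.

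Place mass $1-\delta$ on the first $\lceil n/2\rceil$ elements, in proportion to a fixed distribution of entropy $(h'-H_{\rm bin}(\delta))/(1-\delta)$. Such a distribution exists because this value lies in $[0,4h/3]$. Let $R$ be a uniform $r$-subset of the other elements. The input $\mathbf p$ puts mass $\delta$ on one element of $R$, and $\mathbf p'$ spreads it evenly over $R$. Then
$$H(\mathbf p)=h',\qquad H(\mathbf p')=h'+\delta\ln r>\gamma^2h'.$$

Couple the two runs. With probability at least $3/4$ no sample falls in $R$, and then the samples agree and are independent of $R$. In that case the runs differ only if a query hits $R$, which has probability at most $qr/\lfloor n/2\rfloor$. This quantity must be at least $1/4$. ∎

The second lemma lets the samples reach the relevant mass, but gives no hint about which samples to query.

**Lemma 11** $q+1=\Omega\big(\ln n/(h+\ln(2s))\big)$.

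*Proof.* We may assume $q\le\ln n$ and $s\le n^{1/30}$. Let
$$v=\min\{q+1,s\},\qquad k=16vs^2\lceil e^h\rceil\le n^{1/4},\qquad r=\lfloor\sqrt n\rfloor.$$
Let $\mathbf p$ be uniform on $k$ elements. Obtain $\mathbf p'$ by splitting $k/(16v)$ of them into $r$ equal parts each. Label both uniformly at random. Their entropies are $\ln k\ge h$ and $\ln k+(\ln r)/(16v)$.

Compare each run with an ideal run, in which the samples are uniform distinct labels, a query to a sample returns $1/k$, and any other query returns $0$. There are three sources of difference.

- Under either input, the samples collide with probability at most $s^2/(2k)\le1/32$.
- Under $\mathbf p'$, the indicators that the samples are split parts are independent, with mean $1/(16v)$. Without a collision, the labels are uniform, distinct, and independent of these indicators. So, apart from the collision probability already counted, we may treat the labels as independent of the indicators. At most $v$ samples are queried, so a split part is met with probability at most $1/16$.
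- Each support has at most $n^{3/4}$ elements. So a query outside the sample hits the support with total probability $O(qn^{-1/4})=o(1)$.

The two output distributions are therefore within $1/8+o(1)$ of each other. This forces $H(\mathbf p')\le\gamma^2H(\mathbf p)$, that is, $\ln r\le16gv\ln k$. Since $\ln k=O(h+\ln(2s))$, the lemma follows. ∎

## 5 A constant number of queries

Theorem 5 loses a constant factor in the number of queries. When that number is constant, the loss appears in the exponent of the sample complexity. We now find this exponent exactly.

**Definition 12** *A number $a>0$ is* $q$-feasible *if there is a randomized estimator that, for every $\theta\in[0,1]$, given $q$ independent tosses of a coin with heads probability $\theta$, outputs a $\gamma$-approximation of $a+\theta$ with probability at least $3/4$. Let $a_q$ be the infimum of the $q$-feasible numbers, and let $\alpha_q=a_q/(1+a_q)$.*

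Equivalently, the estimator outputs an interval $[l,r]\subseteq[0,1]$ with $r-l\le g(a+l)$ that contains $\theta$ with probability at least $3/4$. The corresponding point estimate is $\sqrt{(a+l)(a+r)}$.

**Theorem 13** *Fix $\gamma>1$ and an integer $q\ge0$. Let $h=h(n)$ satisfy $h=\Omega(1)$ and $h=o(\ln n)$. The least $s$ for which there is an $(s,q)$-algorithm for $\mathcal D_h$ is $n^{\alpha_q+o(1)}$.*

The idea is as follows. After $n^\alpha$ samples, the only significant unknown is the average of $Y$ over the rare samples. This average is about $(\alpha+(1-\alpha)\theta)\ln n$ for some $\theta\in[0,1]$. A query can supply one toss of a coin with bias $\theta$, and on suitable inputs it supplies nothing more.

### 5.1 The coin problem

**Lemma 14** *We have $a_0=1/g$ and $a_1=2/(3g)$. For $q\ge1$,*
$$\frac{1-3^{-1/q}}g\le a_q\le\frac{\gamma^2}{(\gamma-1)^2q}.$$
*Hence $\alpha_0=1/\gamma^2$, $\alpha_1=2/(3\gamma^2-1)$ and $\alpha_q=\Theta(1/q)$.*

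*Proof.* If $ga\ge1$, the interval $[0,1]$ is allowed. Suppose $a$ is feasible and $ga<\theta\le1$. No allowed interval contains both $0$ and $\theta$. On the all-tails outcome, the output contains $0$ with probability at least $3/4$. Thus $\frac34(1-\theta)^q\le\frac14$. This is impossible for $q=0$, and letting $\theta\downarrow ga$ gives the lower bound for $q\ge1$.

The fraction of heads has variance at most $\theta/q\le(a+\theta)^2/(4aq)$. Chebyshev's inequality with deviation $(1-1/\gamma)(a+\theta)$ gives the upper bound.

It remains to treat $q=1$ and $ga=2/3$, where every interval of length $2/3$ is allowed. Let $l=0$ with probability $3/4$, and otherwise let $l$ be uniform on $[0,1/6]$. Output $[l,l+2/3]$ on tails and $[1/3-l,1-l]$ on heads. The probability of containing $\theta$ is at least
$$\begin{cases}\frac34(1-\theta)(1+2\theta)&0\le\theta\le1/6,\\[2pt] 1-\theta+\frac14\theta(6\theta-1)=\frac34+\frac14(1-2\theta)(1-3\theta)&1/6\le\theta\le1/3,\\[2pt] 1&1/3\le\theta\le1/2.\end{cases}$$
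Each expression is at least $3/4$, and the case $\theta>1/2$ is symmetric. ∎

Our reduction loses $o(1)$ in both accuracy and confidence, so we need slack in each.

**Lemma 15** *If $a>a_q$, there are $\gamma'<\gamma$ and $\eta>0$, and an estimator that, for every $\theta$, $\gamma'$-approximates $a+\theta$ from $q$ tosses with probability at least $3/4+\eta$.*

*Proof.* Take an interval estimator for a feasible $a'<a$. Widen its output by $\epsilon$ at each end, staying within $[0,1]$. The result $[l,r]$ satisfies $r-l\le g(a'+l+\epsilon)+2\epsilon$. For small $\epsilon>0$, this is at most $g'(a+l)$ for some $g'<g$ and all $l\in[0,1]$.

Call an interval in $[0,1]$ *short* if $r-l\le g'(a+l)$. Subintervals of short intervals are short. Enlarge each output to a maximal short interval, and call the resulting estimator $\mathcal E$. It covers $\theta$ with probability at least $3/4$ whenever the bias of its coin is within $\epsilon$ of $\theta$.

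Consider the following procedure. Choose one fair bit, mark each toss independently with probability $\epsilon$, overwrite the marked tosses by that bit, and run $\mathcal E$. This covers $\theta$ with probability at least $3/4$. Now change it in one case: if all tosses are marked, run $\mathcal E$ on the original tosses. The coverage becomes at least
$$\tfrac34+\epsilon^q\big(\tfrac34-\nu(\theta)\big),$$
where $\nu(\theta)$ is the average of the probabilities that $\mathcal E$ covers $\theta$ on all tails and on all heads.

Suppose $[0,\theta]$ is not short. On all tails, $\mathcal E$ covers $0$, and hence misses $\theta$, with probability at least $3/4$. So $\nu(\theta)\le5/8$. The same holds if $[\theta,1]$ is not short. If both are short, every maximal short interval contains $\theta$, and the coverage is $1$. Take $\eta=\epsilon^q/8$ and $\gamma'=\sqrt{1+g'}$. ∎

### 5.2 Upper bound

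Fix $\alpha\in(\alpha_q,1)$ and put $a=\alpha/(1-\alpha)>a_q$.

**Algorithm FewQueries**

1. Draw $m=\lceil n^\alpha\rceil$ samples. For frequent $j$, let $W_j=\ln(m/N_j)$.
2. For rare $j$, let $W_j$ denote $Y(X_j)$ clipped to $[\alpha\ln n,\ln n]$. Write $W_j=(1-\alpha)(a+\theta_j)\ln n$ with $\theta_j\in[0,1]$. One query reveals $\theta_j$.
3. If there are rare indices, repeat $q$ times: choose a uniform rare $j$, query $X_j$, and record heads with probability $\theta_j$. Apply the estimator of Lemma 15 to these tosses, obtaining $Z$.
4. Output the average of all $W_j$, with each rare $W_j$ replaced by $(1-\alpha)Z\ln n$.

*Proof (of the upper bound in Theorem 13).* Let $K=\ln n+\ln\ln n$. By Lemma 7, $E_K=o(1)$. The sample average of $Y_K$ has variance at most $KH/m$. Since $H=\Omega(1)$, this average is $(1+o(1))H$ with probability $1-o(1)$.

In the event of Lemma 8, $W_j=Y_K(X_j)+o(1)$ for frequent $j$, and $W_j=(1+o(1))Y_K(X_j)$ for rare $j$. Hence $\bar W=\frac1m\sum_jW_j$ is $(1+o(1))H$ with probability $1-o(1)$, uniformly over $\mathcal D_h$.

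Given the samples, the tosses are independent, and their bias is the average of the $\theta_j$. So the output is within a factor $\gamma'$ of $\bar W$ with probability at least $3/4+\eta$. For large $n$, it is within a factor $\gamma$ of $H$ with probability at least $3/4$. ∎

### 5.3 Lower bound

Fix $0<\sigma<\alpha<1$ and put $a=\alpha/(1-\alpha)$. We show that algorithms with $n^\sigma$ samples yield an estimator for the coin problem.

**Lemma 16** *For large $n$ there are distributions $\mathbf p^\theta$, for $\theta\in[0,1]$, with*
$$H(\mathbf p^\theta)=(1-\alpha)(a+\theta+o(1))\ln n$$
*and the following property. Let an algorithm use at most $n^\sigma$ samples and $q$ queries on a uniform relabeling of $\mathbf p^\theta$. Its output can be simulated within total variation distance $o(1)$, without knowing $\theta$, from $q$ tosses of a coin with bias $\theta$.*

*Proof.* We put mass about $1-\theta$ on elements of probability $n^{-\alpha}$, and mass about $\theta$ on elements of probability $(\ln n)/n$. A further $o(1)$ mass forms a mask. The mask makes the collision counts nearly independent of $\theta$. It also accounts for almost all collisions, so that querying a repeated element does not help. All estimates below are uniform in $\theta$.

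*The distributions.* Let $S=2n^\sigma$, $\rho=(Sn^{-\alpha})^{1/2}$ and $\omega=1/\ln n$. Since $\rho$ is polynomially small, there is a constant integer $d\ge2$ with $S\rho^d=o(1)$. Elements belong to classes $c\in\{-,+,1,\dots,d\}$ and have probabilities
$$x_-=n^{-\alpha},\qquad x_+=\frac{\ln n}n,\qquad x_\ell=\frac{\ell\rho}S\quad(1\le\ell\le d).$$
Put $\lambda_c=Sx_c$, so that $\lambda_+\le\lambda_-=\rho^2$ and $\lambda_\ell=\ell\rho$. Choose $z_1,\dots,z_d$ with $\sum_\ell z_\ell=0$ and
$$\sum_{\ell=1}^dz_\ell e^{-\lambda_\ell}\lambda_\ell^i=e^{-\lambda_-}\lambda_-^i-e^{-\lambda_+}\lambda_+^i\qquad(1\le i\le d-1).\tag{4}$$
Divide equation $i$ by $\rho^i$. The matrix of the $d$ equations then tends to the invertible Vandermonde matrix $(\ell^i)_{0\le i<d,\,1\le\ell\le d}$, and the right side is $O(\rho)$. So a solution exists, and $z_\ell=O(\rho)$.

Assign the masses
$$w_-=(1-d\omega)(1-\theta),\qquad w_+=(1-d\omega)\theta,\qquad w_\ell=\omega+(1-d\omega)\theta z_\ell.$$
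They are nonnegative and sum to $1$. The distribution $\mathbf p^\theta$ has $\lfloor w_c/x_c\rfloor$ elements of probability $x_c$ for each $c$, and one more element carrying the leftover mass $O(\rho/S)$. Every $x_c$ is at least $(\ln n)/n$, so the support has size at most $1+n/\ln n$. The classes $1,\dots,d$ contribute $O(1)$ to the entropy. Therefore $H(\mathbf p^\theta)=(\alpha(1-\theta)+\theta+o(1))\ln n$, as claimed.

*The samples.* Draw $\mathrm{Poi}(S)$ samples, and give the algorithm the first $\lfloor n^\sigma\rfloor$ of them. With probability $1-o(1)$, the number drawn lies between $n^\sigma$ and $2S$ and the leftover element is not seen. Multiplicities below refer to the whole list.

Let $F_{c,j}$ count the elements of class $c$ seen exactly $j\ge1$ times. We claim that this array is within distance $O(\rho)$ of an array of independent Poisson variables with means
$$\mu_{c,j}(\theta)=Sw_c\,e^{-\lambda_c}\lambda_c^{j-1}/j!.$$
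Indeed, the classes are independent. The number of elements seen in class $c$ is binomial, with success probability $\pi_c=1-e^{-\lambda_c}\le d\rho$. By (2), it is within $2\pi_c$ of $\mathrm{Poi}(\pi_cw_c/x_c)$. Given this number, the multiplicities are independent $\mathrm{Poi}(\lambda_c)$ variables conditioned to be positive. Poisson splitting now proves the claim. We work with the Poisson array from here on.

The fingerprint $F_j=\sum_cF_{c,j}$ has independent Poisson entries, with means $\mu_j=\sum_c\mu_{c,j}$. By (4), $\mu_2,\dots,\mu_d$ do not depend on $\theta$. Moreover,
$$\sum_{j\ge1}j\mu_j=S,\qquad \sum_{j>d}j\mu_j=S\sum_cw_c\Pr[\mathrm{Poi}(\lambda_c)\ge d]\le S(d\rho)^d=o(1).$$
It follows that $\sum_j|\mu_j(\theta)-\mu_j(0)|=o(1)$. By (2), the law of the fingerprint is within $o(1)$ of its law at $\theta=0$. Given the array, the labels and the order of the samples are uniform.

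*The queries.* Given the list of samples, the classes of the seen elements are independent. An element seen $j$ times has class $c$ with probability $\mu_{c,j}/\mu_j$. There are three kinds of query.

1. An element seen once has class $+$ with probability $\theta+o(1)$, and class $-$ with probability $1-\theta+o(1)$.
2. For an element seen $j\ge2$ times, we have $\mu_{\ell,j}(\theta)=(1+O(\rho/\omega))\mu_{\ell,j}(0)$ for $1\le\ell\le d$. We also have $(\mu_{+,j}+\mu_{-,j})/\mu_{1,j}=O(\rho^{j-1}/\omega)$. So the law of its class is within $o(1)$ of the law at $\theta=0$, uniformly in $j$.
3. The unseen part of the support is placed uniformly among the $n-o(n)$ unseen labels. So $q$ queries to unseen labels all return $0$, except with probability $O(q/\ln n)$.

*The simulator.* Draw a fingerprint with means $\mu_j(0)$, aborting if its sample count is outside $[n^\sigma,2S]$. Give it uniform labels and a uniform order, and run the algorithm. Answer a new query of the first kind by tossing the coin, returning $x_+$ on heads and $x_-$ on tails. Answer the second kind from the law at $\theta=0$, and the third kind by $0$. Answer repeated queries consistently. Since $q$ is fixed, the errors above add up to $o(1)$. ∎

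*Proof (of the lower bound in Theorem 13).* By Lemma 14, $\alpha_q>0$. Suppose that for some $0<\sigma<\alpha_q$ there are $(n^\sigma,q)$-algorithms for infinitely many $n$. Choose $\alpha\in(\sigma,\alpha_q)$ and apply Lemma 16. Since $h=o(\ln n)$, every $\mathbf p^\theta$ lies in $\mathcal D_h$ for large $n$.

Divide the simulated output by $(1-\alpha)\ln n$, and clip it to $[0,\gamma(a+1)]$. This gives an estimator $Z_n$ on $q$ tosses such that, for all $\theta$ and all $\epsilon>0$,
$$\Pr_\theta\Big[\frac{a+\theta}\gamma-\epsilon\le Z_n\le\gamma(a+\theta)+\epsilon\Big]\ge\frac34-o(1).$$
The estimator $Z_n$ is specified by $2^q$ probability measures on a fixed compact interval, one for each outcome of the tosses. Pass to a subsequence along which all of them converge weakly. The displayed interval is closed, so the limiting estimator lands in it with probability at least $3/4$. Letting $\epsilon\to0$ shows that $a$ is $q$-feasible. This contradicts $a<a_q$. ∎
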